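# Variable selection for the partially linear single-index varying-coefficient model with unknown covariate roles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially linear single-index varying-coefficient model, a covariate may enter the index, act linearly, or carry a varying coefficient. We determine what can be learned when these roles are not assigned in advance. The model is sparse and high-dimensional, and the design is dependent and unknown. The minimax rate for the index and the coefficient functions is $n^{-1/6}+(\log p/n)^{1/4}$, however smooth the functions are. This is also the signal strength that is necessary and sufficient for recovering all roles. We find the minimax rate at each strength of the varying coefficients and attain it adaptively. The error first grows with that strength and then drops abruptly. We also obtain the exact rates when the index and varying-coefficient roles exclude each other, and when monomials of any fixed degree may carry varying coefficients. The upper and lower bounds match up to constants.

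## 1 Introduction

The partially linear single-index varying-coefficient model is
$$Y=\theta^{T}U+\boldsymbol g^{T}(\beta^{T}X)Z+\varepsilon, \tag{1.1}$$
with unknown vectors $\theta,\beta$ and unknown functions $\boldsymbol g$. Its special cases include the partially linear single-index model (Carroll et al., 1997), the single-index varying-coefficient model (Xia and Li, 1999) and the varying-coefficient model (Hastie and Tibshirani, 1993).

Han, Xue and Xie (2024) penalize all three parts of (1.1). For fixed dimensions and a fixed true model, they obtain a local minimizer with the oracle property. Their procedure deletes variables from three lists drawn up by the analyst. In their body fat example, age and weight are placed in $U$, height in $Z$, and ten circumferences in $X$. A penalty cannot move a variable that was put on the wrong list.

The natural remedy is to offer every covariate all three roles. Writing $X$ for all $p$ covariates, this gives
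$$Y=g_0(\beta^TX)+\sum_{k=2}^p g_k(\beta^TX)X_k+\varepsilon,\qquad \beta_1=1. \tag{1.2}$$
A constant $g_k$ is a linear effect. As in Han, Xue and Xie (2024), the first covariate is known to be in the index. It needs no coefficient of its own, because $X_1=\beta^TX-\sum_{k\ge2}\beta_kX_k$.

Model (1.2) is the adaptive varying-coefficient linear model of Fan, Yao and Cai (2003), who showed that $\beta$ is identified except for certain quadratic regression functions. Lu, Tjøstheim and Yao (2007) proved root-$n$ consistency at a fixed regular model. Parts of the role problem have also been studied. Feng and Xue (2015) separate constant from varying coefficients, and Lian and Liang (2016) separate linear from index covariates. In high dimensions, Cui, Guo and Zhang (2024) treat the model without varying coefficients. Na et al. (2019) allow varying coefficients and obtain sparse-regression rates, provided that $X$ has a known density and is independent of $Z$. We know of no minimax theory for (1.2).

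We show that the choice between the index and a varying coefficient changes the rates. For sparsity $s$, the minimax rates for $\beta$ in the maximum norm are as follows.

| Restriction on the roles | Minimax rate |
|---|---|
| No varying coefficients | $(\log p/n)^{1/2}$ |
| No index covariate has a varying coefficient | $(\log p/n)^{1/2}+(\log s/n)^{1/4}$ |
| None | $n^{-1/6}+(\log p/n)^{1/4}$ |
| None, with monomials of degree up to $m$ in $Z$ | $n^{-1/(4m+2)}+(\log p/n)^{1/(2m+2)}$ |

The exponent $1/6$ comes from the identity
$$\sin x_1+\tfrac t2x_2\cos x_1=\sin(x_1+tx_2)-\tfrac t2x_2\cos(x_1+tx_2)+O(t^3). \tag{1.3}$$
The two sides have indices at distance $t$. The main work is to show that nothing worse can happen, although the coefficient functions and the design are unknown. We do so by expressing each $\beta_j$ as a multiple root of a polynomial whose coefficients can be estimated at rate $n^{-1/2}$.

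Slow rates under singular information are familiar in parametric models (Rotnitzky et al., 2000) and in mixtures (Chen, 1995; Heinrich and Kahn, 2018; Ho, Yang and Jordan, 2022). The closest analogue is the rate $(p/n)^{1/4}+n^{-1/(4k-2)}$ of Doss et al. (2023) for $k$-component Gaussian mixtures. We borrow their plan of reducing to a bounded dimension and then using fresh data. Our functionals combine average derivatives (Härdle and Stoker, 1989) with partial means (Newey, 1994), and we estimate them by the balancing method of Hirshberg and Wager (2021).

Section 2 states the results, and Section 3 constructs the estimators. Section 4 gives a numerical illustration. The conditions and all proofs are in the Appendix.

## 2 Variable selection with unknown roles

Fix $m\ge1$. We observe $n$ independent copies of $(X,Y)$, where $X\in[-1,1]^p$ and
$$Y=f(X)+\varepsilon,\qquad f(x)=\sum_{|\gamma|\le m,\ \gamma_1=0}g_\gamma(\beta^Tx)\,x^\gamma,\qquad\beta_1=1. \tag{2.1}$$
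Here $\gamma$ is a multi-index, so that $m=1$ is model (1.2). We write $\|\cdot\|$ for the $L^2$ norm under the law of $X$. The quantity
$$\operatorname{dist}_l(F)=E\ \inf_{\deg q\le l}\ \sup_{|x_1|\le1}|F(x_1,X_2,\dots,X_p)-q(x_1)|$$
measures how far $F$ is from being a polynomial of degree $l$ in $x_1$.

Conditions (C1)–(C5) of the Appendix are assumed in every theorem. They require bounded conditional densities, sub-Gaussian errors, sparsity $s$, two derivatives, and the identification condition $\operatorname{dist}_{2m}(f)\ge\kappa$. They involve constants $L,\kappa,\sigma$.

Fix $\alpha\in(0,1)$. Positive constants $c,C$ depend only on $m,L,\kappa,\sigma,\alpha$, and $n$ is assumed to exceed such a constant. The lower bounds assume that $\kappa$ is at most a positive constant depending on $m$. They hold even when $X$ is known to be uniform and $\varepsilon$ is known to be $N(0,\sigma^2)$. Put
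$$\rho_n=\Big(\frac{\log p}{n}\Big)^{1/2},\qquad \psi_{n,m}=n^{-1/(4m+2)}+\rho_n^{1/(m+1)},\qquad \psi_n=\psi_{n,1}.$$

For $m=1$, let $G_k(x)=g_k(\beta^Tx)$, $k\ge2$. This is the effect of $x_k$ when the index is held fixed. To avoid the ends of the range of the index, we use the $L^2$ norm $\|\cdot\|_\circ$ and the standard deviation $\operatorname{sd}_\circ$ conditional on $|X_1|\le1/2$. All estimators below are defined in Section 3.

**Theorem 1.**

(i) With probability at least $1-\alpha$,
$$\|\hat\beta-\beta\|_\infty\le C\psi_{n,m}.$$
If $m=1$, then on the same event $\max_k\|\hat G_k-G_k\|_\circ\le C\psi_n$.

(ii) For every estimator $b$ there is a model satisfying the conditions under which
$$P(\|b-\beta\|_\infty\ge c\psi_{n,m})\ge1/4.$$
If $m=1$, the same lower bound holds for estimating $(G_k)$ in the loss $\max_k\|\cdot\|_\circ$.

For the rest of this section let $m=1$. The *roles* are the three sets
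$$\{j:\beta_j\ne0\},\qquad\{k:G_k\text{ is a nonzero constant}\},\qquad\{k:G_k\text{ is not constant}\}.$$
We say that the *signals are at least* $\delta$ if $|\beta_j|\ge\delta$ on the first set, $|G_k|\ge\delta$ on the second, and $\operatorname{sd}_\circ(G_k)\ge\delta$ on the third.

**Theorem 2.**

(i) If the signals are at least $C\psi_n$, then Step 5 of the algorithm recovers all three sets with probability at least $1-\alpha$.

(ii) For every selection procedure there is a model with signals at least $c\psi_n$ in which it misidentifies $\{j:\beta_j\neq0\}$ with probability at least $1/4$.

The next theorem locates the difficult models. We say that the *interactions have strength* $\nu\in[0,1]$ if
$$g_k=\theta_k+\nu h_k\quad(k\ge2),\qquad \max_k\|h_k\|_{C^2}\le L,\qquad \max_k\operatorname{dist}_0(H_k)\ge\kappa,$$
where the $\theta_k$ are constants and $H_k(x)=h_k(\beta^Tx)$. Strength $\nu=0$ is the partially linear single-index model.

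**Theorem 3.** Suppose that the interactions have strength $\nu$.

(i) The estimator $\beta^*$, which does not use $\nu$, satisfies with probability at least $1-\alpha$
$$\|\beta^*-\beta\|_\infty\le
\begin{cases}C(\rho_n+\nu)&\text{for every }\nu,\\ C\rho_n/\nu&\text{if }\nu\ge C\psi_n.\end{cases}$$

(ii) Even if $\nu$ is known, every estimator has, in some model of strength $\nu$ and with probability at least $1/4$, a maximum-norm error of at least
$$\begin{cases}c(\rho_n+\nu)&\text{if }\nu\le c\psi_n,\\ c\rho_n/\nu&\text{if }\nu\ge\psi_n.\end{cases}$$

For fixed $p$, the optimal error therefore rises from $n^{-1/2}$ to $n^{-1/6}$ as $\nu$ grows to order $n^{-1/6}$. It falls to $n^{-1/3}$ when $\nu$ increases by a further constant factor, and it returns to $n^{-1/2}$ at $\nu\asymp1$.

Finally, suppose that no covariate is both in the index and has a varying coefficient, but that the partition is unknown.

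**Theorem 4.** Suppose that $g_k$ is constant whenever $\beta_k\ne0$, $k\ge2$. Let $\chi_n=\rho_n+(\log s/n)^{1/4}$.

(i) With probability at least $1-\alpha$, $\|\check\beta-\beta\|_\infty\le C\chi_n$. Thresholding $\check\beta$ at $C\chi_n$ then recovers $\{j:\beta_j\ne0\}$ if every nonzero $|\beta_j|$ exceeds $2C\chi_n$.

(ii) Every estimator has error at least $c\chi_n$ with probability at least $1/4$ in some such model. Every selection procedure fails with probability at least $1/4$ in some such model whose nonzero $|\beta_j|$ are all at least $c\chi_n$.

**Remark 1.** If the signals are at least $\delta_n$ with $\delta_n/\psi_n\to\infty$, one can let $\alpha\to0$ slowly in Theorem 2. Any estimator refitted on the selected structure then equals its oracle version with probability tending to one. Below the threshold, uniformly consistent selection is impossible. This does not contradict the earlier root-$n$ theorems, which keep the true model fixed.

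The lower bounds use only sines and cosines. Hence Theorem 1 is unchanged if $r>2$ derivatives are assumed, and the usual rate $n^{-r/(2r+1)}$ for coefficient functions cannot be attained uniformly in (1.2).

## 3 Algorithm

Let $d=1+\binom{m+2}{2}$. Throughout, $A$ denotes a set of coordinates with $1\in A$ and $2\le|A|\le d$. Write $x=(y,z)$, with $y=x_A$ and $z=x_{-A}$. Let $D$ be a constant-coefficient differential operator in $y$, with formal adjoint $D^*$. For $\varphi\in C_c^\infty((-1,1)^{|A|})$, define
$$[DF](\varphi,z)=\int F(y,z)\,D^*\varphi(y)\,dy.$$
This is the weak derivative $DF$ tested against $\varphi$, so $F$ need not be differentiable.

Lemma 2 supplies a fixed finite dictionary $\Phi$ of test functions. A *window* $W$ on $A$ is a measurable choice $z\mapsto\varphi_z\in\Phi$. We put
$$\langle DF\rangle_W=E\,[DF](\varphi_{X_{-A}},X_{-A}).$$
The window is *matched to* $DF$ if $\varphi_z$ maximizes $[DF](\varphi,z)$ over $\Phi$ for every $z$.

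For $v$ supported on $A\setminus\{1\}$, let $\partial_v=\sum_jv_j\partial_j$ and consider the polynomial
$$Q_{W,v}(t)=\big\langle(t\partial_1-\partial_v)^{2m+1}f\big\rangle_W. \tag{3.1}$$
Put $t_0=\beta^Tv$ and $D_0=t_0\partial_1-\partial_v$. The index is constant along the direction $t_0e_1-v$. Thus $f$ is a polynomial of degree at most $m$ on every line in that direction, and $D_0^{m+1}f=0$. Expanding $((t-t_0)\partial_1+D_0)^{2m+1}$ shows that
$$(t-\beta^Tv)^{m+1}\ \text{ divides }\ Q_{W,v}(t). \tag{3.2}$$
So a majority of the $2m+1$ roots equal $\beta^Tv$. The *median root* of a polynomial of degree $2m+1$ means the median of the real parts of its roots.

Split the sample into four blocks of size $N=\lfloor n/4\rfloor$. The constants $C_0,\dots,C_5$ are taken sufficiently large, in that order. If a step is undefined, its output is arbitrary.

**Step 1 (pilot).** Let $\mathcal G$ be the class of functions (2.1) satisfying (C3), and let $\mathcal G_0$ be its net from Lemma 1. Let $\tilde f$ be the least-squares fit over $\mathcal G_0$ on block 1. With $\|\cdot\|_N$ the empirical norm of that block, put
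$$\mathcal N=\{F\in\mathcal G:\|F-\tilde f\|_N\le C_0n^{-1/4}\}.$$

**Step 2 (estimating derivative averages).** This step is applied to a window $W$, a monomial $D$ of order at most $2m+1$, and a later block. Write $a_F(x)=[DF](\varphi_z,z)$. Choose $\hat w\in[-C_1,C_1]^N$ to minimize
$$I(w)=\sup_{F\in\mathcal N}\Big|\frac1N\sum_i\big\{a_{F-\tilde f}(X_i)-w_i(F-\tilde f)(X_i)\big\}\Big|,$$
where $i$ runs over the observations of the block. Estimate $\langle Df\rangle_W$ by
$$\hat T_W(D)=\frac1N\sum_i\big\{a_{\tilde f}(X_i)+\hat w_i(Y_i-\tilde f(X_i))\big\}.$$
Extend $\hat T_W$ linearly in $D$. Substitution in (3.1) gives $\hat Q_{W,v}$.

**Step 3 (a short list).** Let $W_A$ be the window on $A$ matched to $\partial_1^{2m+1}\tilde f$. Using block 2, let $\mathcal C$ be the set of $b\in[-L,L]^p$ with $b_1=1$ for which the $m$th derivatives satisfy
$$|\hat Q^{(m)}_{W_A,v}(b^Tv)|\le C_2\rho_n$$
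for all $A$ and all $v$ supported on $A\setminus\{1\}$ with $\|v\|_\infty\le1$. Take any $b^0\in\mathcal C$. For $i=1,\dots,m$, let $b^i\in\mathcal C$ be farthest from $\{b^0,\dots,b^{i-1}\}$ in the maximum norm, as in Gonzalez (1985).

**Step 4 (choosing from the list).** For each pair on the list, take a coordinate $j\ge2$ at which the two vectors differ most. Let $J$ be the set of these coordinates. For $j\in J$, let $\bar\beta_j$ be the median root of $\hat Q_{W_{\{1,j\}},e_j}$, now computed on block 3. Let $\hat\beta$ be the member of the list that minimizes $\max_{j\in J}|b_j^i-\bar\beta_j|$. This is a minimum-distance selection in the manner of Devroye and Lugosi (2001).

The remaining steps are for $m=1$.

**Step 5 (coefficient functions and roles).** For $|x_1|\le1/2$, set
$$\hat G_k(x)=\frac{\tilde f(x+h(e_k-\hat\beta_ke_1))-\tilde f(x)}{h},$$
where $h=-1/(2L)$ if $x_k\ge0$ and $h=1/(2L)$ otherwise. Compute the mean and standard deviation of $\hat G_k$ over the points of block 4 with $|X_1|\le1/2$.

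Put $j$ in the index if $|\hat\beta_j|>C_3\psi_n$. Declare $G_k$ varying if its estimated standard deviation exceeds $C_3\psi_n$. Otherwise declare it a nonzero constant if its estimated mean exceeds $C_3\psi_n$ in absolute value, and zero if not.

**Step 6 (exclusive roles).** Using block 2 and $W=W_{\{1,j\}}$, put
$$\hat\mu_j=\frac{\hat T_W(\partial_1^2\partial_j)}{\hat T_W(\partial_1^3)},\qquad
\hat\omega_j=\frac{\hat T_W(\partial_1\partial_j^2)}{\hat T_W(\partial_1^3)},\qquad
\check\beta_j=\hat\mu_j\,1\{\hat\omega_j>\hat\mu_j^2/2\}$$
for $j\ge2$. The first coordinate of every estimator of $\beta$ is $1$.

**Step 7 (adaptation).** For $j,k\ge2$, possibly equal, let $W_{jk}$ be the window on $\{1,j,k\}$ matched to $\partial_1(\partial_k-\hat\beta_k\partial_1)\tilde f$. On block 4 compute
$$\hat\Gamma_{jk}=\hat T_{W_{jk}}\big(\partial_1(\partial_k-\hat\beta_k\partial_1)\big),\qquad
\hat S_{jk}(t,t')=\hat T_{W_{jk}}\big((\partial_j-t\partial_1)(\partial_k-t'\partial_1)\big).$$
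Let $\hat\nu=\max_k\min_j\hat\Gamma_{jk}$, and fix a maximizing $k$. If $\hat\nu\le C_5\psi_n$, set $\beta^*=\hat\mu$. Otherwise set
$$\beta_k^*=\mathop{\arg\min}_{|t-\hat\beta_k|\le C_4\psi_n}|\hat S_{kk}(t,t)|,\qquad
\beta_j^*=\mathop{\arg\min}_{|t-\hat\beta_j|\le C_4\psi_n}|\hat S_{jk}(t,\beta_k^*)|\quad(j\ne k).$$

**Remark 2.** The construction uses $L,\kappa,\sigma$, but it does not estimate the design density. The sparsity need not be known, since $\mathcal G$ may be defined with the largest $s$ allowed by (C5).

Steps 1–3 involve exhaustive search, and we make no polynomial-time claim for them. There is a fast version when the design is known and prespecified windows on the pairs $\{1,j\}$ satisfy $\langle\partial_1^{2m+1}f\rangle_W\ge c$. In that case $\hat T_W(D)$ may be replaced by the average of $w^\circ(X_i)Y_i$, with $w^\circ$ as in (A.4). Step 6 and all $p-1$ median roots then need $O(np)$ evaluations of $w^\circ$. By a sub-Gaussian union bound and Lemma 4, the median roots have maximum error $O_p((\log p/n)^{1/(4m+2)})$.

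## 4 Numerical illustration

Let $X$ be uniform on the cube and let $\varepsilon\sim N(0,0.5^2)$, the smaller noise level used by Han, Xue and Xie (2024). Taking $t=0.2$ in (1.3) gives
$$f_0=\sin x_1+0.1x_2\cos x_1,\qquad f_1=\sin(x_1+0.2x_2)-0.1x_2\cos(x_1+0.2x_2).$$
The covariate $x_2$ belongs to the index only under $f_1$, and its varying coefficient has opposite signs in the two models.

With $u=tx_2/2$, we have $|f_0-f_1|\le2|\sin u-u\cos u|\le|tx_2|^3/12$. The Kullback–Leibler divergence per observation is therefore at most $t^6/504<1.3\times10^{-7}$. By Pinsker's inequality, every test between the two models has an error probability above $0.37$ under one of them, even with $n=10^6$.

Without varying coefficients the same index difference is easy to detect. The divergence per observation between $\sin x_1$ and $\sin(x_1+0.2x_2)$ is about $0.019$.

## Appendix. Proof of theorems

Let $L\ge3$ and $\kappa,\sigma>0$ be constants, and let $\|g\|_{C^2}=\max_{i\le2}\sup_{\mathbb R}|g^{(i)}|$. The conditions are as follows.

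**(C1)** $X$ has a positive density $\pi$ on $[-1,1]^p$, and $\pi(x)\le L\pi(x')$ whenever $x$ and $x'$ differ in one coordinate.

**(C2)** $E(e^{t\varepsilon}\mid X)\le e^{\sigma^2t^2/2}$ for all real $t$.

**(C3)** $\|\beta\|_2\le L$ and $\sum_\gamma\|g_\gamma\|_{C^2}\le L$. At most $s$ of the $\beta_j$ and at most $s$ of the $g_\gamma$ are nonzero.

**(C4)** $\operatorname{dist}_{2m}(f)\ge\kappa$.

**(C5)** $m+2\le s\le\min(p,n^{1/4})$ and $s\log p\le\sqrt n$.

**Remark 3.** Condition (C1) imposes no smoothness. It covers product densities whose marginals are bounded above and below, and Markov random fields with bounded total potential at each site. It implies that the conditional density $\pi_A(y\mid z)$ is at least $(2L)^{-|A|}$.

Under (C3), $|f|\le L$, $|\partial_1f|\le L$, and $f$ is $B$-Lipschitz in each coordinate, where $B=L^2+mL$. Condition (C4) cannot be omitted, because $x_1^m(x_1+x_2)^m$ has the form (2.1) with both $\beta=e_1$ and $\beta=e_1+e_2$. Condition (C5) makes the pilot accurate to order $n^{-1/4}$.

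We use five lemmas.

**Lemma 1.** For each $k\ge0$, the class $\mathcal G$ has a sup-norm $2^{-k}n^{-1/4}$-net $\mathcal G_k\subset\mathcal G$ with $\log|\mathcal G_k|\le C2^{k/2}\sqrt n$. With probability at least $1-Ce^{-\sqrt n}$,
$$f\in\mathcal N\qquad\text{and}\qquad\sup_{F\in\mathcal N}\|F-\tilde f\|\le Cn^{-1/4}. \tag{A.1}$$

**Proof.** Let $0<\eta\le1$. There are at most $p^{(m+1)s}$ choices of supports. Two functions with parameters $(\beta,g)$ and $(b,\bar g)$ differ on the cube by at most
$$L\|\beta-b\|_1+\sum_\gamma\sup_{|u|\le L\sqrt s}|g_\gamma(u)-\bar g_\gamma(u)|.$$
Given the supports, $(Cs/\eta)^s$ values of $\beta$ suffice.

Round each nonzero $\|g_\gamma\|_{C^2}$ up to a multiple $R_\gamma$ of $L/s$. There are at most $s^s$ possibilities, and $\sum R_\gamma\le2L$. A $C^2$ ball of radius $R$ on a unit interval has sup-norm entropy at most $C(R/\delta)^{1/2}$ at scale $\delta$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Apply this on $O(\sqrt s)$ unit intervals with $\delta=\eta/(4s)$, and use $\sum R_\gamma^{1/2}\le(2Ls)^{1/2}$. The entropy of $\mathcal G$ at scale $\eta$ is then at most
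$$C(s\log p+s^{3/2}\eta^{-1/2})\le C(\sqrt n+n^{3/8}\eta^{-1/2}).$$
This proves the first claim.

For $F\in\mathcal G_0$, let $\ell_F$ be either $(F-f)^2$ or $(F-f)^2-2\varepsilon(F-f)$. Then $E\ell_F=\|F-f\|^2$ and $E|\ell_F|^r\le r!\,C^r\|F-f\|^2$ for $r\ge2$. By Bernstein's inequality and a union bound, with the stated probability all the sample means satisfy
$$\big|\bar\ell_F-\|F-f\|^2\big|\le\tfrac12\|F-f\|^2+Cn^{-1/2}.$$
Use the second form of $\ell_F$ to compare $\tilde f$ with the net point nearest to $f$. This gives $\|\tilde f-f\|\le Cn^{-1/4}$. The first form then gives $f\in\mathcal N$. By approximation from the net, it also gives $\|F-f\|\le C(\|F-f\|_N+n^{-1/4})$ for all $F\in\mathcal G$. Hence (A.1) holds. $\square$

In all proofs of upper bounds we condition on block 1 and assume (A.1).

**Lemma 2.** There is a finite dictionary $\Phi=-\Phi$, containing test functions in each dimension $2,\dots,d$, with the following property. Let $l\in\{0,2m\}$. If $F$ is bounded by $B$, is $B$-Lipschitz in each coordinate, and has $\operatorname{dist}_l(F)\ge\kappa$, then for every $A$
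$$E\max_{\varphi\in\Phi}[\partial_1^{l+1}F](\varphi,X_{-A})\ge\kappa/(2B).$$
Here and below the maximum is over the members of $\Phi$ of dimension $|A|$.

**Proof.** For a continuous $V$ on $[-1,1]^a$, put
$$r(V)=\sup_{y_2,\dots,y_a}\ \inf_{\deg q\le l}\ \sup_{y_1}|V(y)-q(y_1)|.$$
This functional is continuous in the sup norm. By the Arzelà–Ascoli theorem, the functions $V$ that obey the two bounds of the lemma and have $r(V)\ge\kappa/2$ form a compact set.

For each such $V$ the distribution $\partial_1^{l+1}V$ is nonzero. Otherwise, product test functions and continuity would show that every section $V(\cdot,y_2,\dots,y_a)$ is a polynomial of degree at most $l$. So some test function gives $\partial_1^{l+1}V$ a value above $1$, and this inequality persists in a neighbourhood of $V$. Take a finite subcover for each $a$ and $l$. Let $\Phi$ consist of the resulting test functions and their negatives.

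The random variable $r(F(\cdot,X_{-A}))$ is at most $B$ and has mean at least $\kappa$. It is therefore at least $\kappa/2$ with probability at least $\kappa/(2B)$. On that event the maximum in the lemma exceeds $1$, and elsewhere it is nonnegative. $\square$

Since $\Phi$ is finite and $\pi_A$ is bounded below,
$$E\max_\varphi|[DF](\varphi,X_{-A})|\le C\|F\|$$
for all operators $D$ of order at most $2m+1$ with bounded coefficients. In particular, the quantities $\langle Df\rangle_W$ are bounded. Also, if $W$ is matched to a weak derivative $\tilde V$ and $V$ is another weak derivative, then
$$\langle V\rangle_W\ge E\max_\varphi[V](\varphi,X_{-A})-2E\max_\varphi|[\tilde V-V](\varphi,X_{-A})|. \tag{A.2}$$
Together with Lemma 2, (C4) and (A.1), this gives
$$\lambda_A:=\langle\partial_1^{2m+1}f\rangle_{W_A}\ge\kappa/(2B)-Cn^{-1/4}\ge c\qquad\text{for every }A. \tag{A.3}$$
The number $\lambda_A$ is the leading coefficient of $Q_{W_A,v}$.

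**Lemma 3.** Consider $K\le p^d$ windows determined by blocks preceding the one used in Step 2. With conditional probability at least $1-\alpha/8$,
$$|\hat T_W(D)-\langle Df\rangle_W|\le C\{\log(2K)/n\}^{1/2}$$
for all these windows and all monomials $D$ of order at most $2m+1$.

**Proof.** Fix $W$ and $D$, and put
$$w^\circ(x)=D^*\varphi_z(y)/\pi_A(y\mid z). \tag{A.4}$$
Then $|w^\circ|\le C_1$ and $a_\Delta(X)=E\{w^\circ(X)\Delta(X)\mid X_{-A}\}$ for every bounded $\Delta$. Hence $\xi_\Delta=a_\Delta-w^\circ\Delta$ has mean zero, is linear in $\Delta$, and satisfies
$$\|\xi_\Delta\|\le C\|\Delta\|,\qquad\|\xi_\Delta\|_\infty\le C\|\Delta\|_\infty.$$

For $F\in\mathcal N$, let $F_k$ be its nearest point in $\mathcal G_k$, and write
$$F-\tilde f=(F_0-\tilde f)+\sum_{k\ge1}(F_k-F_{k-1}).$$
The first term has norm at most $Cn^{-1/4}$ and takes at most $e^{C\sqrt n}$ values. Bernstein's inequality bounds the corresponding sample means of $\xi$ by $Cn^{-1/2}$. The $k$th increment has sup norm at most $C2^{-k}n^{-1/4}$ and takes at most $\exp(C2^{k/2}\sqrt n)$ values. Hoeffding's inequality bounds its contribution by $C2^{-3k/4}n^{-1/2}$.

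With large enough constants, the bound at level $k\ge0$ fails with probability at most $2\exp\{-(d+1)2^{k/2}\sqrt n\}$. Summing over $k$, we obtain
$$I(\hat w)\le I\big((w^\circ(X_i))_i\big)\le Cn^{-1/2}$$
with probability at least $1-Ce^{-(d+1)\sqrt n}$.

The estimation error equals
$$\frac1N\sum_i\{a_f(X_i)-Ea_f\}-\frac1N\sum_i\{a_{f-\tilde f}(X_i)-\hat w_i(f-\tilde f)(X_i)\}+\frac1N\sum_i\hat w_i\varepsilon_i.$$
The first term is an average of bounded, independent, centred variables. The second is at most $I(\hat w)$ in absolute value, because $f\in\mathcal N$. The third is sub-Gaussian with variance factor $C/n$, because the weights are bounded and do not depend on the responses in the block. A union bound completes the proof, since $K\le e^{d\sqrt n}$. $\square$

**Lemma 4.** Let $Q$ have degree $2m+1$, leading coefficient at least $c$, and a root $t_0\in[-L,L]$ of multiplicity at least $m+1$. Let the coefficients of $\hat Q$ differ from those of $Q$ by at most $\eta$, with $\eta>0$ sufficiently small. Then the median root of $\hat Q$ is within $C\eta^{1/(2m+1)}$ of $t_0$.

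**Proof.** Put $\delta=M\eta^{1/(2m+1)}$, where $M$ is a large constant. At most $m$ roots of $Q$ differ from $t_0$. So one of the $m+1$ complex circles $|t-t_0|=2i\delta$, $i=1,\dots,m+1$, is at distance at least $\delta$ from every root. On this circle,
$$|Q|\ge cM^{2m+1}\eta>|\hat Q-Q|.$$
By Rouché's theorem, at least $m+1$ roots of $\hat Q$ lie inside it. Their real parts are within $2(m+1)\delta$ of $t_0$, and hence so is the median root. $\square$

**Lemma 5.** Let the errors be $N(0,\sigma^2)$ and independent of $X$. Suppose that $f_0,\dots,f_M$, $M\ge1$, satisfy
$$\max_j\|f_j-f_0\|_\infty^2\le\sigma^2\log(M+1)/(2n).$$
Then every rule for choosing among them errs with probability at least $1/4$ under some $f_j$.

**Proof.** The Kullback–Leibler divergence of each sample law from that under $f_0$ is at most $\frac14\log(M+1)$. If $M\ge3$, Fano's inequality gives an error probability of at least $1-\frac14-\log2/\log(M+1)\ge\frac14$. If $M\le2$, the divergence is below $1/2$, and Pinsker's inequality for $f_0,f_1$ gives the claim. $\square$

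If the parameters of these models are pairwise at distance at least $t$, it follows that every estimator has error at least $t/2$ with probability at least $1/4$ in one of them.

In the lower bounds $X$ is uniform, and every regression function has the form
$$\operatorname{Im}\{e^{ix_1}V(x_2,\dots,x_p)\},\qquad|V|\ge1/2.$$
Such a function is a sinusoid in $x_1$ of amplitude at least $1/2$. By compactness in the phase $a$, the sup distance on $[-1,1]$ from $\sin(\cdot+a)$ to the polynomials of degree at most $2m$ is bounded below. Thus (C4) holds for small $\kappa$, and so does $\operatorname{dist}_0(\cos(\beta^Tx))\ge\kappa$. Each family below has $\|\beta\|_2\le2$, $\sum\|g_\gamma\|_{C^2}\le3$ and the sparsity required by (C3).

**Proof of Theorem 1.** (i) By Lemma 3, the coefficients of all the polynomials in Step 3 are estimated with error at most $C\rho_n$. By (3.2), $Q^{(m)}_{W_A,v}(\beta^Tv)=0$, so $\beta\in\mathcal C$.

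By (A.3), $\hat Q^{(m)}_{W_A,v}$ has degree $m+1$ and leading coefficient at least $c$. Factoring it shows that
$$b\in\mathcal C\ \Longrightarrow\ b^Tv\text{ is within }C\rho_n^{1/(m+1)}\text{ of one of its }m+1\text{ roots}. \tag{A.5}$$

Let $\Delta=\min_i\|\beta-b^i\|_\infty$, and suppose that $\Delta>0$. Since $\beta\in\mathcal C$, the farthest-point rule implies that the $m+2$ points $b^0,\dots,b^m,\beta$ are pairwise at distance at least $\Delta$. For each of the $d-1$ pairs, choose a coordinate at which the two points differ by at least $\Delta$. Let $A$ consist of these coordinates and $1$.

Draw $v$ uniformly from $[-1,1]^{A\setminus\{1\}}$. For a given pair $b,b'$, condition on all coordinates of $v$ except the one chosen for that pair. This gives
$$P\Big(|v^T(b-b')|<\frac{\Delta}{2d}\Big)\le\frac1{2d}.$$
Hence some $v$ separates all $m+2$ projections by at least $\Delta/(2d)$. By (A.5), two of these projections are close to the same root. Therefore
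$$\Delta\le C\rho_n^{1/(m+1)}.$$

The set $J$ has bounded size and is independent of block 3. Lemmas 3 and 4, with (3.2) and (A.3), give
$$\max_{j\in J}|\bar\beta_j-\beta_j|\le Cn^{-1/(4m+2)}.$$
Let $b$ be the member of the list nearest to $\beta$. By the definitions of $J$ and $\hat\beta$,
$$\|\hat\beta-b\|_\infty=\max_{j\in J}|\hat\beta_j-b_j|\le2\max_{j\in J}|b_j-\bar\beta_j|\le2\Delta+Cn^{-1/(4m+2)}.$$
This proves the bound for $\hat\beta$. The events used fail with total probability at most $\alpha/2$.

Now let $m=1$. The index does not change in the direction $e_k-\beta_ke_1$, so
$$f(x+h(e_k-\beta_ke_1))-f(x)=hG_k(x).$$
The shifted point in Step 5 lies in the cube. On each of the sets $\{x_k\ge0\}$ and $\{x_k<0\}$ the shift is a translation in at most two coordinates, so it changes $\pi$ by a factor of at most $L^2$. Replacing $\tilde f$ by $f$ in $\hat G_k$ therefore costs at most $C\|\tilde f-f\|$ in the norm $\|\cdot\|_\circ$. Replacing $\hat\beta_k$ by $\beta_k$ then costs at most $L|\hat\beta_k-\beta_k|$. Both costs are at most $C\psi_n$.

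(ii) Let
$$P(z)=\sum_{k=0}^m\frac{(2m-k)!\,m!}{(2m)!\,k!\,(m-k)!}z^k$$
be the numerator of the diagonal Padé approximant to $e^z$. It satisfies $P(0)=1$ and $P(z)-e^zP(-z)=O(z^{2m+1})$ (Baker and Graves-Morris, 1996). For small $t>0$, put
$$f_0=\operatorname{Im}\{e^{ix_1}P(itx_2)\},\qquad f_1=\operatorname{Im}\{e^{i(x_1+tx_2)}P(-itx_2)\}. \tag{A.6}$$
These have the form (2.1), with indices $e_1$ and $e_1+te_2$, and $\|f_1-f_0\|_\infty\le Ct^{2m+1}$. Lemma 5 applies with $t=cn^{-1/(4m+2)}$.

Next let $E_m(z)=\sum_{k\le m}z^k/k!$, and put
$$f_0=\sin x_1,\qquad f_j=\operatorname{Im}\{e^{i(x_1+tx_j)}E_m(-itx_j)\},\quad j=2,\dots,p. \tag{A.7}$$
The $p$ indices are pairwise at distance $t$, and $\|f_j-f_0\|_\infty\le Ct^{m+1}$. Lemma 5 applies with $t=c\rho_n^{1/(m+1)}$. The larger of the two values of $t$ is of order $\psi_{n,m}$.

For $m=1$, the functions $G_2$ in (A.6) are $\frac t2\cos x_1$ and $-\frac t2\cos(x_1+tx_2)$. In (A.7), the only nonzero $G_k$ of $f_j$ is $G_j=-t\cos(x_1+tx_j)$. In both families the vectors $(G_k)$ are pairwise at distance at least $ct$, which proves the last claim. $\square$

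**Proof of Theorem 2.** (i) The functions $\hat G_k$ are uniformly bounded and independent of block 4, and $P(|X_1|\le1/2)\ge1/(2L)$. By Hoeffding's inequality, with probability at least $1-\alpha/8$ their empirical conditional means and variances are all within $C\rho_n$ of the population values. Their standard deviations are then accurate to $C\rho_n^{1/2}\le C\psi_n$.

With Theorem 1, this shows that every statistic thresholded in Step 5 is within $C_3\psi_n$ of its target. All decisions are correct when the signals exceed $2C_3\psi_n$.

(ii) Take $m=1$ in (A.6) and (A.7). Every model in these families has signals at least $ct$, and within each family the index sets are distinct. Lemma 5 gives the result. $\square$

**Proof of Theorem 3.** (i) We work on the event of Theorem 1, with $C_4$ chosen so that $\|\hat\beta-\beta\|_\infty\le C_4\psi_n$. We also assume the event of Lemma 3 for the windows $W_{jk}$. For every $j\ge2$ and every window,
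$$\partial_jf=\beta_j\partial_1f+G_j,\qquad|\langle\partial_1G_j\rangle_W|+|\langle\partial_1^2G_j\rangle_W|\le C\nu. \tag{A.8}$$
The population version of $\hat\mu_j$ is thus $\beta_j+\langle\partial_1^2G_j\rangle_{W_{\{1,j\}}}/\lambda_{\{1,j\}}$. By (A.3),
$$\|\hat\mu-\beta\|_\infty\le C(\rho_n+\nu). \tag{A.9}$$

Put $\Gamma_{jk}=\langle\partial_1G_k\rangle_{W_{jk}}$. Since
$$\partial_1(\partial_k-\hat\beta_k\partial_1)f=\partial_1G_k-(\hat\beta_k-\beta_k)\partial_1^2f,$$
we have $|\hat\Gamma_{jk}-\Gamma_{jk}|\le C\psi_n$. Choose $k_0$ with $\operatorname{dist}_0(H_{k_0})\ge\kappa$. The same identity, together with (A.1), (A.2) and Lemma 2 for $H_{k_0}$, gives $\Gamma_{jk_0}\ge c\nu-C\psi_n$ for every $j$. Combining this with (A.8),
$$c\nu-C\psi_n\le\hat\nu\le C\nu+C\psi_n. \tag{A.10}$$
None of these constants depends on $C_5$.

Suppose that $\hat\nu>C_5\psi_n$, and let $k$ be the coordinate fixed in Step 7. For large $C_5$, we have $\hat\nu\asymp\nu$ by (A.10), and $\Gamma_{jk}\ge\hat\nu/2$ for all $j$. By (A.8), the population version of $\hat S_{jk}$ is
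$$S_{jk}(t,t')=(t-\beta_j)(t'-\beta_k)\langle\partial_1^2f\rangle_{W_{jk}}-(t-\beta_j)\Gamma_{jk}-(t'-\beta_k)\langle\partial_1G_j\rangle_{W_{jk}}.$$
On the search intervals, $|\hat S_{jk}-S_{jk}|\le C\rho_n$.

Let $\zeta=\beta_k^*-\beta_k$. As $|\zeta|\le2C_4\psi_n$, a large $C_5$ ensures that $|\zeta\langle\partial_1^2f\rangle_W|\le\hat\nu/4$ for every window. The value $\beta_k$ is feasible and $S_{kk}(\beta_k,\beta_k)=0$. Hence
$$|\zeta|\,\big|\zeta\langle\partial_1^2f\rangle_{W_{kk}}-2\Gamma_{kk}\big|=|S_{kk}(\beta_k^*,\beta_k^*)|\le C\rho_n,$$
and so $|\zeta|\le C\rho_n/\nu$.

For $j\ne k$, (A.8) now gives $|S_{jk}(\beta_j,\beta_k^*)|\le C\nu|\zeta|\le C\rho_n$. By minimality, $|S_{jk}(\beta_j^*,\beta_k^*)|\le C\rho_n$ as well. Subtracting the two values,
$$|\beta_j^*-\beta_j|\,\big|\zeta\langle\partial_1^2f\rangle_{W_{jk}}-\Gamma_{jk}\big|\le C\rho_n.$$
Thus $\|\beta^*-\beta\|_\infty\le C\rho_n/\nu$. This is also at most $C\nu$, because $\nu\ge c\psi_n\ge c\rho_n^{1/2}$.

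If $\hat\nu\le C_5\psi_n$, then (A.9) applies. By (A.10), this case cannot occur when $\nu\ge C\psi_n$ with $C$ large enough. Both bounds follow.

(ii) Let $u_j=x_1+tx_j$ for $j=3,\dots,p$, and let $f_0=\sin x_1+\nu x_2\cos x_1$. We use three families, each of strength $\nu$.

First, $f_j=\sin u_j+\nu x_2\cos u_j$ satisfies $\|f_j-f_0\|_\infty\le2t$. Lemma 5 with $t=c\rho_n$ gives the lower bound $c\rho_n$.

Second, for $0<t\le\nu$, the function $f_j=\sin u_j+(\nu x_2-tx_j)\cos u_j$ satisfies
$$\|f_j-f_0\|_\infty\le t^2/2+\nu t\le2\nu t.$$
This gives the lower bound $c\min(\nu,\rho_n/\nu)$. It equals $c\nu$ for $\nu\le\rho_n^{1/2}$ and $c\rho_n/\nu$ for $\nu\ge\psi_n$.

Third, (A.6) with $m=1$ and $t=2\nu$ gives the lower bound $\nu$ whenever $\nu\le cn^{-1/6}$.

If $\nu$ is at most a sufficiently small multiple of $\psi_n$, then either $\nu\le\rho_n^{1/2}$ or the third family applies. The three bounds together prove the claim. $\square$

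**Proof of Theorem 4.** (i) Let $\mu_j,\omega_j$ be the population versions of $\hat\mu_j,\hat\omega_j$. They are bounded, by (A.3). If $g_j$ is constant, the identity $\partial_jf=\beta_j\partial_1f+G_j$ gives $\mu_j=\beta_j$ and $\omega_j=\beta_j^2$. Otherwise $\beta_j=0$, so that $f$ is affine in $x_j$ and $\omega_j=0$. Hence
$$(\beta_j,\omega_j)=(\mu_j,\mu_j^2)\qquad\text{or}\qquad(\beta_j,\omega_j)=(0,0).$$

Put $\eta_j=|\hat\mu_j-\mu_j|+|\hat\omega_j-\omega_j|$. By Lemma 3 and (A.3), $\max_j\eta_j\le C\rho_n$. If Step 6 chooses an alternative that holds, its error is at most $\eta_j$. If it chooses one that does not hold, its defining inequality forces $\hat\mu_j^2\le C\eta_j$. In either case,
$$|\check\beta_j-\beta_j|\le C\eta_j^{1/2}.$$

At most $2s$ coordinates have $\beta_j\ne0$ or $g_j\ne0$. Lemma 3 applied to their windows alone gives $\eta_j\le C(\log s/n)^{1/2}$ for all of them. At every other coordinate $\mu_j=\beta_j=0$, so $|\check\beta_j|\le|\hat\mu_j|\le C\rho_n$. This proves (i).

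(ii) The functions $\sin x_1$ and $\sin(x_1+tx_j)$, $j=2,\dots,p$, satisfy Lemma 5 with $t=c\rho_n$.

For the other term, take $t=c(\log s/n)^{1/4}$ and $u=x_1+t\sum_{j=2}^sx_j$. By (C5), $st^2\le1$. Put
$$f_0=\sin u,\qquad f_j=\sin(u-tx_j)+tx_j\cos(u-tx_j),\quad j=2,\dots,s.$$
The function $f_j$ moves $x_j$ out of the index and gives it a varying coefficient, so the roles remain exclusive. Since $\|f_j-f_0\|_\infty\le t^2/2$, Lemma 5 applies to these $s$ models.

In each of the two families, the indices have distinct supports, are pairwise at distance $t$, and have nonzero entries at least $t$. Both assertions follow. $\square$
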